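# How Many Languages Can Memoryless Learners Keep Stable?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Niyogi and Berwick's model of language change, a grammatical theory and a learning algorithm together determine how a population evolves. We ask how many of the theory's languages can be *stable*, in the sense that, with long maturation, a community speaking the language eliminates any small admixture of other languages at an exponential rate. For memoryless learners the answer is never all of them, even if every language is learnable. With $n$ binary parameters and the Triggering Learning Algorithm, the possible sets of stable languages, as the languages and sentence distributions vary, are exactly the complements of binary covering codes of radius one. The largest number of stable languages is therefore $2^n-K(n,1)$, where $K(n,1)$ is the least size of such a code: six of eight for three parameters, and twenty-five of thirty-two for five. If sentence distributions must be uniform, the least number of languages that fail to be stable is still asymptotic to $2^n/n$. We also find the exact maximum for memoryless learners that reset up to $r$ parameters at once, and show that one bit of memory removes the obstruction.

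## 1 Introduction: Learnability & the Problem of Language Stability

A theory of grammar is expected to make each of its languages learnable from the speech of a homogeneous community. Real communities are never quite homogeneous. One might therefore expect a little more, namely that each language should survive the presence of a few speakers of other languages.

The model of Niyogi and Berwick (1997) makes this expectation precise. Children learn from the pooled speech of the adults and then replace them. For two languages, the Triggering Learning Algorithm (TLA) and unlimited maturation time, Niyogi and Berwick find that one language drives out the other, except in a tie. In their simulations with three parameters, the four Verb second languages persist while the other four tend to change. Is it an accident of these examples that only half of the languages last? Could a better theory make all of them stable?

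Earlier work on stability has mostly fixed a learner and studied its equilibria. Niyogi (2006) and Niyogi and Berwick (2009) analyze fixed points and bifurcations for several learners, chiefly with two grammars. For reward–penalty learners, Yang (2000) shows that the more advantaged of two grammars wins. Kauhanen (2019) exhibits three-grammar systems of such learners in which no homogeneous state is stable, and Kauhanen (2025) characterizes when one of arbitrarily many grammars is globally dominant. Komarova, Niyogi and Nowak (2001) obtain many stable languages by adding selection for communicative success. We know of no previous bound that holds for all memoryless learners, or of any description of which languages can be stable together.

Our results concern local, linear stability in the limit of long maturation. They are as follows.

1. **No memoryless learner makes every language stable.** In any finite family of at least two grammars, each stable language has an unstable partner, one step of the learner away (Theorem 1).

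2. **For the TLA this is the only constraint.** If the languages and sentence distributions may be chosen freely, a set of parameter settings can be the set of stable languages exactly when each of its members has a neighbor outside it. The maximum is $2^n-K(n,1)$ (Theorem 2).

3. **Uniform sentence distributions give the same asymptotics.** Under this assumption, which Niyogi and Berwick use in their simulations, the TLA can keep all but $(1+o(1))2^n/n$ languages stable, and this is best possible (Theorem 3).

4. **The count distinguishes learning theories.** It is $2^{n-1}$ for single-step memoryless learners that never unset a correct parameter, and $2^n-K(n,r)$ for memoryless learners that reset at most $r$ parameters at once. Adding one bit of memory to the TLA makes every TLA-learnable language stable (Theorems 4–6).

## 2 Stability in the Acquisition-Based Model

### 2.1 Grammars, Learners, Populations

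The model has three ingredients.

1. A finite family $\mathcal G$ of at least two grammars. Grammar $g$ generates a language $L_g$, and we often refer to the language simply as $g$.
2. For each $g$, a distribution $P_g$ on $L_g$, according to which its speakers produce sentences.
3. A *memoryless* learner. Its first hypothesis has the uniform distribution $u$ on $\mathcal G$. The distribution of each later hypothesis depends only on the preceding hypothesis and the current sentence.

A learner hearing sentences from $P_k$, which we call *$k$-data*, follows a Markov chain with some transition matrix $T_k$. A population is a probability row vector $p$ on $\mathcal G$. If children mature after $N$ sentences, the next generation is

$$F_N(p)=u\,T(p)^N,\qquad T(p)=\sum_k p_kT_k .$$

Write $\delta_k$ for the population in which everyone speaks $k$. The language $k$ is *learnable* if $F_N(\delta_k)\to\delta_k$. Equivalently, $k$ is absorbing for $T_k$ and can be reached from every state.

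### 2.2 The Invasion Number

Let $k$ be learnable. Define the following matrices, with rows and columns indexed by $\mathcal G\setminus\{k\}$:

$$Q_k(g,h)=T_k(g,h),\quad Z_k=\sum_{t\ge0}Q_k^t,\quad B_k(j,g)=T_j(k,g),\quad M_k=B_kZ_k .$$

The matrix $B_k$ records how foreign speech dislodges a learner from $k$, and $Z_k$ records where the learner spends its time before returning. The *invasion number* $R_k$ is the spectral radius of $M_k$. This is the analogue of the basic reproduction number in epidemiology (Diekmann, Heesterbeek and Metz, 1990).

**Definition.** A language $k$ is *stable* if it is learnable and $R_k<1$. It is *unstable* if it is not learnable or if $R_k>1$.

The next lemma gives the dynamical meaning of the invasion number. Near $\delta_k$ we use the coordinates $x=(p_j)_{j\ne k}$, and write $|x|$ for their sum.

**Lemma 1** *Let $k$ be learnable.*

*(a) The limit $F_\infty=\lim F_N$ exists near $\delta_k$ and has the form $x\mapsto xM_k+O(|x|^2)$.*

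*(b) If $R_k<1$, there is a neighborhood $U$ of $\delta_k$ such that, for every sufficiently large $N\le\infty$, all trajectories of $F_N$ starting in $U$ converge to one fixed point. This point tends to $\delta_k$ as $N\to\infty$.*

*(c) If $R_k>1$, there is a neighborhood $U$ of $\delta_k$ such that, for every sufficiently large $N\le\infty$, each trajectory starting in $U$ with all languages present leaves $U$.*

*Proof.* (a) The matrix $T_k$ has a simple eigenvalue 1, and its other eigenvalues lie in a disc of radius less than 1. The same holds, with a fixed disc, for $T(p)$ when $p$ is a complex vector near $\delta_k$ with sum 1. Hence the polynomials $F_N$ converge uniformly on a complex neighborhood, and by Cauchy's estimates so do their derivatives on a smaller one. Let $Q(p)$ be $T(p)$ with row and column $k$ deleted. The limit is stationary for $T(p)$, so its coordinates $x'$ satisfy

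$$x'=x'Q(p)+(1-|x'|)\,xB_k .$$

Since $(I-Q(p))^{-1}=Z_k+O(|x|)$, the claim follows.

(b) Choose a norm in which $M_k$ is a strict contraction. On a small ball about $\delta_k$, all $F_N$ with $N$ large are contractions with a common ratio. They map the ball into itself once $F_N(\delta_k)$ is close enough to $\delta_k$. The contraction principle gives the claim.

(c) Choose $\tau$ so that $M'=B_k\sum_{t<\tau}Q_k^t$ has spectral radius $\rho>1$, and let $w\ge0$ be a corresponding right eigenvector. Fix $\theta<1$ with $\theta^\tau\rho>1$. Choose $U$ so that, on $U$, we have $p_k\ge\theta$ and $F_s(p)_k\ge\theta$ for all large $s$. Classify learners by their last visit to $k$. Since $Q(p)\ge p_kQ_k$, the next generation satisfies

$$x'\ \ge\ \sum_{t<\tau}F_{N-1-t}(p)_k\;xB_kQ(p)^t\ \ge\ \theta^\tau xM' .$$

This inequality passes to the limit $N=\infty$. So the positive number $xw$ grows by a factor of at least $\theta^\tau\rho$ in each generation spent in $U$. ∎

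*Remark.* We do not count the marginal case $R_k=1$ as stable. Replacing $T_k$ by $(1-\epsilon)T_k+\epsilon I$ multiplies $R_k$ by $1/(1-\epsilon)$, so a marginal language becomes unstable if its speakers are slightly less informative.

To prove stability we shall use a linear Lyapunov function. A *weight for $k$* is a function $v:\mathcal G\to[0,\infty)$ that vanishes exactly at $k$. For $j\ne k$ put

$$\operatorname{push}(j)=\sum_g T_j(k,g)\,v(g),\qquad \operatorname{pull}(j)=\sum_h T_k(j,h)\,\bigl(v(j)-v(h)\bigr).$$

**Lemma 2** *Suppose that $T_k(k,k)=1$ and that some weight satisfies $\operatorname{push}(j)<\operatorname{pull}(j)$ for all $j\ne k$. Then $k$ is stable.*

*Proof.* The hypothesis says that $0\le B_kv<w$, where $w=(I-Q_k)v$. Thus $Q_kv<v$, so $Q_k$ has spectral radius less than 1 and $k$ is learnable. Also $M_kw=B_kv<w$ with $w>0$, so $R_k<1$. ∎

These inequalities survive small perturbations. They are also unchanged if all off-diagonal entries of all the $T_j$ are multiplied by one positive constant. We call such rescaled entries *rates*.

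## 3 The Cost of a Stable Language

**Theorem 1** *For any memoryless learner and any learnable language $k$, there is a language $j\ne k$ with $T_k(j,k)>0$ such that either $j$ is not learnable or*

$$R_jR_k\ge1 .$$

*In particular, if $k$ is stable then $j$ is unstable.*

*Proof.* For $j\ne k$ put $\alpha_j=T_k(j,k)$ and $\beta_j=1-T_j(k,k)$. As column vectors, $\alpha=(I-Q_k)\mathbf 1$ and $\beta=B_k\mathbf 1$. Therefore

$$M_k\alpha=\beta .$$

Since $k$ is learnable, $\alpha\neq0$. Among the indices with $\alpha_j>0$, choose $j$ to minimize $\beta_j/\alpha_j$, and call the minimum $\theta$. Then $M_k\alpha\ge\theta\alpha$. Iterating this inequality gives $R_k\ge\theta$.

Suppose that $j$ is learnable. Then $\beta_j>0$, and $Z_j(k,k)\ge\sum_tT_j(k,k)^t=1/\beta_j$. The spectral radius of a nonnegative matrix is at least each diagonal entry, so

$$R_j\ \ge\ M_j(k,k)\ \ge\ T_k(j,k)\,Z_j(k,k)\ \ge\ \alpha_j/\beta_j\ =\ 1/\theta. \qquad ∎$$

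*Remark 1.* In Niyogi and Berwick's one-parameter model, let $a=P_1(L_2)$ and $b=P_2(L_1)$ be less than 1. Then $R_1=(1-b)/(1-a)$ and $R_2=1/R_1$. So the inequality is sharp, and the absence of bistability in that model is its simplest instance.

*Remark 2.* Some language fails to be stable however well the theory is designed, and longer maturation does not help. The partner $j$ plays the part of the undecided state in the majority protocol of Angluin, Aspnes and Eisenstat (2008). There such a state is added deliberately, to make two opinions stable. Theorem 1 shows that one is always present.

## 4 Stable Languages in Parametric Systems

### 4.1 Covering Codes

From now on $\mathcal G$ is the cube $\mathcal H_n=\{0,1\}^n$, with Hamming distance $d$. We write $g\sim h$ when $d(g,h)=1$. A learner is *single-step* if it changes at most one parameter per sentence.

The TLA (Gibson and Wexler, 1994) is such a learner. When it cannot parse a sentence, it picks a parameter uniformly at random, and flips it if the resulting grammar parses that sentence. Hence

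$$T_k(g,h)=\tfrac1n\,P_k(L_h\setminus L_g)\qquad(g\sim h). \tag{1}$$

Only the set of grammars that parse a sentence matters in (1). It is therefore convenient to use the *free system*, which has one sentence $s_A$ for each nonempty $A\subseteq\mathcal G$, with $L_g=\{s_A:g\in A\}$. None of its languages contains another. If $P_k$ has full support on $L_k$, the sentence $s_{\{k,h\}}$ permits the move from $g$ to $h$ whenever $g\sim h$ and $g\ne k$. In that case $k$ is learnable.

A set $D\subseteq\mathcal H_n$ is a *covering code of radius $r$* if every vertex is within distance $r$ of $D$. The least size of such a code is $K(n,r)$. The radius is 1 unless we say otherwise.

**Theorem 2** *For $S\subseteq\mathcal H_n$ the following are equivalent.*

*(i) $S$ is the set of stable languages for some choice of languages, sentence distributions and single-step memoryless learner.*

*(ii) The complement of $S$ is a covering code.*

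*(iii) $S$ is the set of stable languages under the TLA for some distributions of full support in the free system. In particular, all $2^n$ languages are learnable.*

*Consequently the largest possible number of stable languages is $2^n-K(n,1)$, both for the TLA and for single-step memoryless learners in general.*

The known values of $K(n,1)$ (Cohen et al., 1997; Östergård and Blass, 2001) give the following table.

| Parameters | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| Languages | 2 | 4 | 8 | 16 | 32 | 64 | 128 | 256 | 512 |
| Most that can be stable | 1 | 2 | 6 | 12 | 25 | 52 | 112 | 224 | 450 |

For example, under the TLA at least seven of the thirty-two grammars of Clark and Roberts (1993) fail to be stable, whatever the sentence frequencies. When $n+1$ is a power of two, the optimum is attained by giving up the words of a Hamming code.

Clearly (iii) implies (i), and Theorem 1 shows that (i) implies (ii). It remains to prove that (ii) implies (iii).

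### 4.2 Orienting the Edges

The difficulty lies with adjacent languages $k,j\in S$. If learners only moved directly between them, one would invade the other, as in the one-parameter model. We shall let $k$-data send some learners from $j$ to $k$ by a detour through another neighbor $h(k,j)$ of $j$. This endangers $j$ unless $j$ gives the detour a smaller weight than it gives $k$. The next lemma makes all these requirements consistent.

**Lemma 3** *Let $E$ be a set of edges of $\mathcal H_n$. For each ordered pair $(k,j)$ with $\{k,j\}\in E$, let $h(k,j)\ne k$ be a neighbor of $j$. Then the edges of $E$ can be oriented, and heights $\ell_j(k)\in\{0,\dots,n-1\}$ assigned for all $k\sim j$, so that*

$$\ell_j(k)=\begin{cases}\ell_j(h(k,j))+1&\text{if }k\to j,\\ 0&\text{otherwise.}\end{cases}$$

*Proof.* Take an unoriented edge of $E$ and orient it, say $k\to j$. If $\{j,h(k,j)\}$ belongs to $E$ and is still unoriented, orient it away from $j$ and continue in the same way from this new edge. Otherwise start afresh with any unoriented edge. Stop when all edges are oriented.

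Fix $j$. The displayed recursion ends within $n-1$ steps unless there is a cycle of neighbors $k_1,\dots,k_m$ of $j$ with $k_i\to j$ and $k_{i+1}=h(k_i,j)$, indices being taken modulo $m\geq 2$. In such a cycle, let $k_i\to j$ be the edge that was oriented first. At that moment $\{j,k_{i+1}\}$ was unoriented, so it was then oriented away from $j$. This is a contradiction. ∎

### 4.3 Choosing the Sentence Distributions

*Proof that (ii) implies (iii).* If $S$ is empty, take every $P_g$ uniform. By symmetry all the $R_g$ are equal, so by Theorem 1 none is less than 1.

Now let $S$ be nonempty, with complement $D$. For each $k\in S$ choose a neighbor $b(k)\in D$. Let $E$ consist of the edges with both ends in $S$. For $\{k,j\}\in E$, let $h(k,j)$ be the fourth corner of the square containing $b(k)$, $k$ and $j$. Apply Lemma 3. When $k\to j$, call $h(k,j)$ a *detour of $k$*.

Put $\Lambda=n(n+10)3^n$. For each $k\in S$ define a cost $c_k$ and a weight $v_k$ as follows.

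| Grammar $g$ | $c_k(g)$ | $v_k(g)$ |
|---|---|---|
| $k$ | $0$ | $0$ |
| $b(k)$ | $1$ | $1/100$ |
| a detour of $k$ | $8$ | $1/3$ |
| a neighbor with $k\to g$ | $10$ | $1$ |
| any other neighbor of $k$ | $11$ | $3^{\ell_k(g)}$ |
| any other grammar | $10+d(k,g)$ | $\Lambda\, d(k,g)$ |

For $k\in D$ put $c_k\equiv0$.

A speaker of $k$ draws $t$ uniformly from $\{0,\dots,n+9\}$ and utters $s_A$, where $A=\{g:c_k(g)\le t\}$. Call this distribution $P_k^0$. By (1), up to the common factor $1/(n(n+10))$, $k$-data move a learner from $g$ to a neighbor $h$ at rate

$$\max\{c_k(g)-c_k(h),\,0\}.$$

In particular, speakers of languages in $D$ cause no moves.

Let $k\in S$. A detour $h(k,j)$ is adjacent to exactly two neighbors of $k$, namely $j$ and $b(k)$. So under $k$-data, a neighbor $j$ with $k\to j$ moves to $k$ at rate 10, to $h(k,j)$ at rate 2, and nowhere else. Every other neighbor of $k$ moves only to $k$.

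We now check the condition of Lemma 2 with the weight $v_k$. There are five cases for $j\ne k$.

1. *$j\sim k$ and $j\in D$.* Here $\operatorname{push}(j)=0<\operatorname{pull}(j)$.

2. *$k\to j$.* Under $j$-data, $k$ moves only to $j$, at rate 11. Thus
$$\operatorname{push}(j)=11<10+2\left(1-\tfrac13\right)=\operatorname{pull}(j).$$

3. *$j\to k$.* Under $j$-data, $k$ moves to $j$ at rate 10 and to $h(j,k)$ at rate 2. Every neighbor $g$ of $k$ has $v_k(g)\le3^{\ell_k(g)}$, so Lemma 3 gives $v_k(h(j,k))\le v_k(j)/3$. Thus
$$\operatorname{push}(j)\le\left(10+\tfrac23\right)v_k(j)<11\,v_k(j)=\operatorname{pull}(j).$$

4. *$j=h(k,i)$ with $k\to i$.* Under $k$-data, $j$ moves only to $b(k)$, so $\operatorname{pull}(j)=7\left(\tfrac13-\tfrac1{100}\right)>2.2$. If $j\in D$ the push is zero. If $j\in S$, then $c_j(k)\le12$, and $c_j(i)\ge10$ because $i$ is a neighbor of $j$ in $S$. The neighbors of $k$ other than $i$ and $b(k)$ are at distance 3 from $j$, so $c_j$ equals 13 there. Thus
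$$\operatorname{push}(j)\le2\,v_k(i)+12\,v_k(b(k))=2.12 .$$

5. *Any other $j$.* Under $k$-data, $j$ moves exactly to its neighbors closer to $k$. Each such move has rate at least 1 and lowers the weight by at least $\Lambda$. Thus
$$\operatorname{push}(j)\le n(n+10)3^{n-1}<\Lambda\le\operatorname{pull}(j).$$

Finally, let $P_g=(1-\eta)P_g^0+\eta U_g$, where $U_g$ is uniform on $L_g$. These distributions have full support. For small $\eta>0$ the strict inequalities persist, so every language in $S$ is stable.

Let $j\in D$, and fix any $k\in S$. The pull computed above is positive, so $j$ has a neighbor $g$ for which $T_k(j,g)$ stays bounded away from zero as $\eta\to0$. Also $Z_j=\eta^{-1}Z_j^*$, where $Z_j^*$ is the corresponding matrix for $U_j$. The cube with one vertex removed is connected, so $Z_j^*(g,k)>0$. Hence

$$R_j\ \ge\ M_j(k,k)\ \ge\ \eta^{-1}\,T_k(j,g)\,Z_j^*(g,k),$$

which exceeds 1 for small $\eta$. So every language in $D$ is unstable. ∎

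## 5 Example: Six Stable Languages with Three Parameters

For $n=3$ smaller numbers suffice. Take $D=\{000,111\}$. Let speakers of $100$ use the sentences whose sets of parsing grammars are

$$\{100\},\quad\{100,000\},\quad\{100,000,010\},\quad\{100,000,010,110\},$$

with probabilities $\frac15,\frac15,\frac25,\frac15$. The symmetry $x_1x_2x_3\mapsto\bar x_2\bar x_3\bar x_1$ permutes the six grammars outside $D$ cyclically. We use it to define the distributions of the other five. Speakers of $000$ and $111$ use only the sentence common to all languages.

The language $100$ is learnable. Under its data, a learner starting at one of its neighbors can visit only $101$, $110$, $010$ and $000$ before absorption. All other columns of $M_{100}$ therefore vanish. The block on these four grammars, in this order, is

$$\begin{bmatrix}4/5&1/3&2/3&2/3\\0&5/6&5/3&5/3\\0&0&0&4\\0&0&0&0\end{bmatrix}.$$

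So all six languages have invasion number $5/6$. Mixing in a little of the uniform distribution makes all eight languages learnable and keeps these six stable. By Theorem 2, no three-parameter theory does better under the TLA.

## 6 The Case of Uniform Sentence Distributions

The proof of Theorem 2 lets a grammar parse sentences that its speakers almost never use. Uniform distributions forbid this: a grammar that serves as a detour for $k$ must also produce the relevant sentences of $k$. Nevertheless the asymptotic answer is unchanged.

**Theorem 3** *Consider the TLA on $n$-parameter systems in which every language is finite and learnable and every $P_g$ is uniform on $L_g$. The least possible number of languages that are not stable is $(1+o(1))\,2^n/n$.*

The lower bound follows from Theorem 2, since $K(n,1)\ge2^n/(n+1)$. For the upper bound we use the theorem of Kabatyanskii and Panchenko (1988) that $K(n,1)=(1+o(1))2^n/n$.

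The *parity* of a grammar is its number of ones modulo 2. Adjacent grammars have opposite parity, and we give the two parities separate routes by which learners return to the target. The routes are built by repeating a code in many layers and joining the copies within one layer, a device taken from Griggs (2019).

**Lemma 4** *For large $n$ there are disjoint sets $J,C_0,C_1\subseteq\mathcal H_n$, whose union $D$ has size $(1+o(1))2^n/n$, such that*

*(a) $C_0$ and $C_1$ are connected;*

*(b) for $i=0,1$, every vertex of $D\setminus C_i$ has a neighbor in $C_i$;*

*(c) every vertex outside $D$ has a neighbor in $J$.*

*Proof.* Call a set *total* if it contains a neighbor of every vertex. Suppose $a=2^s\le m$. Label $a$ coordinates of $\mathcal H_m$ by the elements of $\mathbb F_2^s$, and color each vertex by the sum of the labels at which it has a 1. Each color class is total and has density $1/a$. If $m=a$, every vertex has exactly one neighbor of each color.

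We first show that, as $t\to\infty$, $\mathcal H_t$ contains four disjoint connected total sets $X_0,\dots,X_3$ of density $o(1)$. Choose a power of two $a$ with $t/4<a\le t/2$. Take four color classes $V_0,\dots,V_3$ of $\mathcal H_a$ and four distinct vertices $z_0,\dots,z_3$ of $\mathcal H_{t-a}$. Let $V_c^+$ be $\mathcal H_a$ with the three chosen classes other than $V_c$ removed, and put

$$X_c=(V_c\times\mathcal H_{t-a})\cup(V_c^+\times\{z_c\}).$$

These sets are disjoint, total and of density $o(1)$. They are connected provided $V_c^+$ is.

Every vertex of $\mathcal H_a$ has just three neighbors outside $V_c^+$. So if $x,y\in V_c^+$ are at distance at least 4, we can step from $x$ towards $y$ inside $V_c^+$. If their distance is at most 3, take a shortest path between them. At most 12 coordinates, when flipped, send some vertex of this path outside $V_c^+$. For $a\ge16$, flipping another coordinate gives a path in $V_c^+$ from a neighbor of $x$ to a neighbor of $y$. Hence $V_c^+$ is connected.

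Now put $t=\lceil2\log_2n\rceil$ and $m=n-t$. In $\mathcal H_m$ take a smallest covering code $A$ and two disjoint total sets $Y_0,Y_1$ of density at most $2/m$. Put $A^+=A\cup Y_0\cup Y_1$. In $\mathcal H_t$ take adjacent vertices $y_0,y_1$ outside $X=\bigcup_cX_c$, which is possible because $X$ has density less than $1/2$. Define

$$C_i=(\mathcal H_m\times\{y_i\})\ \cup\ ((A^+\setminus Y_0)\times X_i)\ \cup\ ((A^+\setminus Y_1)\times X_{i+2}),$$

$$J=(Y_0\times(X_0\cup X_1))\ \cup\ (Y_1\times(X_2\cup X_3))\ \cup\ \bigl(A\times(\mathcal H_t\setminus(X\cup\{y_0,y_1\}))\bigr).$$

These three sets are disjoint. Each set $\{x\}\times X_c$ is connected and contains a neighbor of $(x,y_i)$, which gives (a).

The two full layers are adjacent to each other. Any other vertex of $D$ is a pair $(x,y)$ with $x\in A^+$. Here $x$ lies outside $Y_0$ or outside $Y_1$, and $y$ has a neighbor in every $X_c$. This gives (b).

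Every layer except the two full ones meets $J$ in a covering code of $\mathcal H_m$, which gives (c). Finally,

$$|D|\le K(m,1)2^t+|A^+||X|+2^{m+1}=(1+o(1))2^n/n,$$

and $|D|\ge2^n/(n+1)$ by (c). ∎

*Proof of Theorem 3.* Take the sets of Lemma 4, and let $S$ be the complement of $D$. Let $J_i$ be the set of vertices of $J$ of parity $i$. Fix the constants

$$\mu=2^n,\quad\Gamma=n\mu(\mu+3),\quad\eta=\frac1{10\Gamma},\quad\epsilon=\frac{\eta}{10\mu\Gamma},\quad W=\frac{3\Gamma}\epsilon,\quad\Lambda=2+\frac\Gamma\eta .$$

Let $k\in S$ have parity $i$. Choose a neighbor $b(k)\in J$ of $k$, and then a neighbor of $b(k)$ in $C_i$. Let $\lambda_k(h)$ be the distance within $C_i$ from this last vertex to $h$. Attach to $k$ the following sets, with the masses shown.

| Set | Mass |
|---|---|
| $\{k\}$ | $W$ |
| $\{k\}\cup\{h\in C_i:\lambda_k(h)\le t\}$, for $t=0,\dots,\mu-1$ | $1$ each |
| $\{k\}\cup C_i\cup J_i$ | $1$ |
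| $\{k\}\cup C_i\cup J$ | $\eta$ |
| $\{k,b(k)\}$ | $\eta$ |

Each set contains exactly one member of $S$. The total mass $W'$ attached to $k$ does not depend on $k$.

For $g\sim h$, let $q_j(g,h)$ be the total mass of the sets that contain $j$ and $h$ but not $g$. We first verify the inequalities of Lemma 2 with the rates $q_j$. Sets other than singletons contribute at most $\Gamma$ to any sum $\sum_{h\sim g}q_j(g,h)$, and those of mass $\eta$ contribute at most $\Gamma\eta$.

Fix $k\in S$ of parity $i$. Give its neighbors in $S$ weight 1, and its neighbors in $D$ weight $\epsilon$. Give any other $h\ne k$ the weight

$$v(h)=\begin{cases}(1+\lambda_k(h))/(4\mu)&h\in C_i,\\ 1/2&h\in J_i,\\ \Lambda&h\in J_{1-i},\\ 2\Lambda&\text{otherwise.}\end{cases}$$

All weights on $C_i$ are at most $1/4$. Under $k$-data every move leads into $\{k\}\cup C_i\cup J$. By parity, a neighbor of $k$ moves only to $k$ or into $C_i\cup J_i$, where weights are at most $1/2$.

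1. *$j\sim k$ and $j\in S$.* The sets containing $j$ contain no other member of $S$, so $\operatorname{push}(j)\le W'+\Gamma\epsilon$. By (c), $j$ has a neighbor in $J_i$, so $\operatorname{pull}(j)\ge W'+\frac12$.

2. *$j\sim k$ and $j\in D$.* Here $\operatorname{push}(j)\le\Gamma$ and $\operatorname{pull}(j)\ge W\epsilon-\Gamma=2\Gamma$.

3. *$j\in C_i$ and $j\not\sim k$.* The sets containing $j$ are attached to languages of parity $i$, so they contain no neighbor of $k$ in $S$. Thus $\operatorname{push}(j)\le\Gamma\epsilon=\eta/(10\mu)$. Under $k$-data, $j$ moves only to $b(k)$ or to vertices of $C_i$ with smaller $\lambda_k$, at total rate at least $\eta$. Thus $\operatorname{pull}(j)\ge\eta/(8\mu)$.

4. *$j\in J_i$.* A set that contains $j$ and is attached to a language of parity $1-i$ has mass $\eta$. Thus $\operatorname{push}(j)\le\Gamma(\epsilon+\eta)\le\frac15$. Under $k$-data, $j$ moves only into $C_i\cup\{b(k)\}$, at total rate at least 1 by (b). Thus $\operatorname{pull}(j)\ge\frac14$.

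5. *Any other $j$.* The set $\{j\}$ contains no neighbor of $k$, so $\operatorname{push}(j)\le\Gamma$. Under $k$-data, every move from $j$ lowers the weight by at least $\Lambda-1$, and by (b) and (c) the total rate is at least $\eta$. Thus $\operatorname{pull}(j)\ge\eta(\Lambda-1)>\Gamma$.

In every case the push is less than the pull. This remains true after a small positive rational mass is added to every nonempty subset of $\mathcal G$.

Multiply all masses by a common denominator. For each set, create that many sentences, parsed by exactly the grammars in the set. With uniform distributions every language is now learnable, and (1) becomes

$$T_j(g,h)=\frac{q_j(g,h)}{n|L_j|}.$$

Finally, add a large number of sentences common to all the languages. This leaves the $q_j$ unchanged and brings every ratio $|L_j|/|L_k|$ as close to 1 as we wish. By Lemma 2, every $k\in S$ is then stable. ∎

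## 7 Other Learning Algorithms

### 7.1 Learners That Are Never Misled

Call a single-step memoryless learner *monotone* on a given system if, for every $k$, each move under $k$-data brings it closer to $k$.

The TLA is monotone when the grammars that parse each sentence form a subcube. In that case each sentence simply demands certain parameter values, in the spirit of Fodor's (1998) unambiguous triggers. A move into the subcube sets one of the demanded values, and the speaker shares that value.

**Theorem 4** *For a monotone learner, no two stable languages are adjacent. The largest possible number of stable languages is $2^{n-1}$, and the TLA attains it.*

*Proof.* Let $j\sim k$ be learnable. Under $k$-data, $j$ moves only to $k$, so

$$R_k\ge M_k(j,j)\ge T_j(k,j)/T_k(j,k).$$

Exchanging $j$ and $k$ gives $R_jR_k\ge1$. The cube has a perfect matching, so at most half of the languages are stable.

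To attain the bound, take one sentence common to all languages, and one *cue* for each value of each parameter, parsed exactly by the grammars with that value. Speakers of even parity use each of their $n$ cues with probability $2/(3n)$, and speakers of odd parity with probability $1/(3n)$. Otherwise they use the common sentence.

For even $k$, the columns of $M_k$ vanish outside the neighbors of $k$, and the block on the neighbors is $\frac12I$. So $R_k=\frac12$. ∎

Thus the proportion of one half is the true limit when triggers are unambiguous. For single-step memoryless learners, two minimally different languages can both be stable only if some sentences lead learners away from the grammar that produced them.

### 7.2 Learners That Take Longer Steps

**Theorem 5** *Let $1\le r\le n$. Over all $n$-parameter systems and all memoryless learners that reset at most $r$ parameters per sentence, the largest number of stable languages is $2^n-K(n,r)$. It is attained with every language learnable.*

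*Proof.* The upper bound follows from Theorem 1.

Let $D$ be a smallest covering code of radius $r$, with complement $S$. Let $D_g$ be the set of codewords within distance $r$ of $g$. Let $E$ consist of the edges $\{k,j\}\subseteq S$ with $D_k\cap D_j=\emptyset$.

For such an edge, any $b\in D_k$ is at distance $r+1\ge2$ from $j$. So $j$ has a neighbor $h(k,j)\ne k$ within distance $r$ of $b$. Apply Lemma 3.

Data from languages in $D$ will cause no moves. For $k\in S$ and $j\ne k$, use the first row of the following table that applies.

| Type of $j$ | Weight $v_k(j)$ | Moves from $j$ under $k$-data |
|---|---|---|
| $j\in D_k$ | $1/100$ | to $k$ at rate 1 |
| $D_j\cap D_k\ne\emptyset$ | $1/3$ | to one member of $D_j\cap D_k$ at rate 1 |
| $k\to j$ | $1$ | to $k$ at rate 10, and to $h(k,j)$ at rate 2 |
| $j\to k$ | $3^{\ell_k(j)}$ | to $k$ at rate 11 |
| otherwise | $3^nd(k,j)$ | one step towards $k$ at rate 1 |

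Every neighbor $g$ of $k$ falls in one of the first four rows, so $v_k(g)\le3^{\ell_k(g)}$. Each $h(k,j)$ falls in one of the first two rows, so its weight is at most $1/3$.

All pulls are therefore positive, which settles the case $j\in D$. Let $j\in S$. In the second row, the push is $1/100$ and the pull is $1/3-1/100$. The third and fourth rows are checked as in cases 2 and 3 of Section 4.3. In the last row, the push is at most $3^{n-1}$ and the pull is at least $3^n$.

Scale the rates to transition probabilities. Mix in a small multiple of the TLA matrices of the free system with uniform distributions, so that every language is learnable. To realize the resulting matrices $T_k$, take pairwise disjoint languages, and let the learner move according to $T_k$ on hearing a sentence of $L_k$. Lemma 2 completes the proof. ∎

### 7.3 Learners with One Bit of Memory

The *cautious TLA* remembers whether it failed to parse the previous sentence. It behaves like the TLA, except that it attempts a change only when this bit is set. Similar inertia has been studied in voter models (Volovik and Redner, 2012).

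**Theorem 6** *Suppose $k$ is learnable under the TLA. Under the cautious TLA, the map $F_\infty$ exists near $\delta_k$ and has the form $x\mapsto O(|x|^2)$, and the conclusion of Lemma 1(b) holds.*

*Proof.* The learner is a Markov chain on $\mathcal G\times\{0,1\}$. Under $k$-data the state $(k,0)$ is absorbing. It can be reached from every state, since any move of the TLA can be reproduced by hearing the same sentence at most twice. As in Lemma 1, the learner's distribution converges near $x=0$, together with its derivatives, to a smooth limit $\pi$. In particular $\pi(k,1)=O(|x|)$.

The hypothesis $k$ is abandoned only from the state $(k,1)$, and there with probability at most $|x|$. So the stationary flow into the other hypotheses is $O(|x|^2)$. The expected time to return to the hypothesis $k$ is bounded for small $x$. Hence the other hypotheses have total stationary mass $O(|x|^2)$. The contraction argument of Lemma 1(b) now applies. ∎

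## 8 Conclusions

Niyogi and Berwick proposed judging theories of grammar and learning by their evolutionary consequences. For memoryless learners, one such consequence can be drawn without knowing the sentences or their frequencies: some languages must fail to be stable. If the learner changes one parameter at a time, those languages form a covering code. A stable language whose $n$ minimal variants are all stable would therefore refute every single-step memoryless learner on that parameterization. By Theorem 2, no other pattern of stable languages refutes even the TLA without further information about the languages or their use.

The scope of these results should be kept in mind. We have retained the infinite, well-mixed population and the separate generations of the original model. Stability is local, and the neighborhoods in Lemma 1 depend on the system. An unstable language need not die out, since the population may settle into a nearby mixture. Our extremal systems are constructed for the purpose and are not offered as grammars of human languages.

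Two problems remain open. One is the exact maximum under uniform sentence distributions, for which Theorem 3 gives only the asymptotics. The other is how many languages can have invasion number below a fixed bound less than 1.
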